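# Kōmura's theorem for Lipschitzian and asymptotically nonexpansive semigroups in finite dimensions, with applications

Claude

*Autonomous unpublished manuscript*

**Abstract** By Kōmura's theorem, a nonexpansive semigroup on a closed convex subset of a Hilbert space has a densely defined generator. We show that nonexpansiveness can be dropped in finite dimensions. Every semigroup of locally Lipschitz mappings with continuous orbits, on an open subset of $\mathbb R^d$ or on its closure, has a generator at almost every interior point and is determined by its generator. No bound on the Lipschitz constants is assumed. The generator also exists almost everywhere for mappings of class $W^{1,q}_{\rm loc}$ with $q>d$, and for injective mappings with $q=d\ge2$. This fails for $q<d$, even for flows. If the Lipschitz constants are bounded near $t=0$, then all orbits starting in the interior are Hölder continuous at $t=0$, and a positive power of the speed is locally integrable in the interior. We apply the results to split variational inclusions in $\mathbb R^d$, Lipschitz actions of Lie groups and quasiconformal flows.

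**MSC:** 47H20; 47H09; 34A36; 46E35.

**Key Words:** asymptotically nonexpansive semigroup; Lipschitzian semigroup; infinitesimal generator; Kōmura's theorem; split variational inclusion problem.

## 1 Introduction

In this paper $\mathbb R^d$ carries the Euclidean norm, $B(x,r)$ is an open ball, and $|E|$ is the Lebesgue measure of $E$. Except where a general Hilbert space is mentioned, $C\subset\mathbb R^d$ is a nonempty open set or the closure of one, and $U=\operatorname{int}C$. Every nonempty closed convex set has this form inside its affine hull.

A *semigroup on $C$* is a family $\mathfrak T=\{T(t):t\ge0\}$ of continuous mappings $C\to C$ such that

(i) $T(0)=I$ and $T(s+t)=T(s)T(t)$;

(ii) every orbit $t\mapsto T(t)x$ is continuous.

It is *locally Lipschitzian* if each $T(t)$ is Lipschitz on compact subsets of $C$. It is *Lipschitzian* if
$$\|T(t)x-T(t)y\|\le k(t)\|x-y\|,\qquad x,y\in C, \tag{1.1}$$
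with $k(t)<\infty$. It is *asymptotically nonexpansive* if moreover $\limsup_{t\to\infty}k(t)\le1$, and *nonexpansive* if $k\equiv1$ is possible. Its *generator* is
$$Gx=\lim_{t\downarrow0}\frac{T(t)x-x}{t}, \tag{1.2}$$
defined on the Borel set $D(G)$ where the limit exists.

Following Moudafi [2], Chang, Zhao, Ma and Wang [1] studied the problem
$$x\in\operatorname{Fix}(\mathfrak T),\qquad 0\in B_1(x),\qquad 0\in B_2(Ax). \tag{1.3}$$
Here $B_1,B_2$ are maximal monotone operators on Hilbert spaces, $A$ is bounded and linear, and $\operatorname{Fix}(\mathfrak T)$ is the common fixed point set of a semigroup.

**Remark 1.1** The definition of an asymptotically nonexpansive semigroup in [1] requires $T(s)^n$ to be $k_n$-Lipschitz for all $s$, where $k_n\to1$. Since $T(s)=T(s/n)^n$, such a semigroup is nonexpansive. Kōmura's theorem [3] then shows that it is the solution semigroup of a differential inclusion, so the first constraint in (1.3) is an inclusion like the other two. The definition through (1.1) gives a larger class, because it imposes no bound on $k(t)$ near $t=0$.

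This raises the question whether such a semigroup still comes from a differential equation.

Kōmura's theorem was extended to nonexpansive semigroups in finite-dimensional normed spaces by Crandall and Liggett [4], and in suitably smooth Banach spaces by Baillon [5] and Reich [6]. These arguments use resolvents of the accretive operators $(I-T(t))/t$, and accretivity is lost once $k(t)>1$. Kobayashi and Tanaka [7] characterized the continuous operators that generate Lipschitzian semigroups, but there the operator is given in advance.

A second line of work derives regularity in time from smoothness in space. Bochner and Montgomery [8] did this for groups of differentiable transformations; see also Chernoff and Marsden [9]. More recently, Elin [10] studied semigroups of Lipschitz or smooth mappings under additional assumptions at $t=0$. For general Lipschitz mappings the conclusion cannot hold at every point. A construction of Tukia [11] gives uniformly bi-Lipschitz flows with a nonrectifiable orbit; see also Mayer [12].

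We show that in finite dimensions such orbits are always exceptional.

- Every locally Lipschitzian semigroup has a generator almost everywhere in $U$. Its orbits starting in $D(G)$ are the unique solutions of $u'=Gu$ (Theorems 3.3 and 3.4).
- Existence almost everywhere holds already for $W^{1,q}_{\rm loc}$ mappings with $q>d$, and for injective ones with $q=d\ge2$. For flows the exponent $d$ is sharp (Example 3.8).
- If $k(t)\le M$ near $t=0$, then interior Hölder and $L^p$ estimates hold. Their exponents depend only on $d$ and $M$, and tend to $1$ and $\infty$ as $M\downarrow1$ (Theorem 3.7).

Example 3.10 shows that the restriction to finite dimensions is necessary.

Inverting a time average of the semigroup is the idea of [8]. Combining averages with topological degree goes back to Newman's theorem (see Dress [13]), and Repovš and Ščepin [14] used metric size to restrict Lipschitz actions. The new step here treats the points at which every time average has a singular derivative. We show that some $T(t)$ maps these points into a null set, although $T(t)$ covers a ball.

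## 2 Preliminaries

We write $-\!\!\!\!\!\int$ for a mean value, and put
$$\omega(t,x)=\max_{0\le s\le t}\|T(s)x-x\|,\qquad \sigma(x)=\liminf_{t\downarrow0}\frac{\|T(t)x-x\|}{t}.$$
Thus $\sigma(x)=\|Gx\|$ on $D(G)$.

**Lemma 2.1** If $f:\overline B(x,r)\to\mathbb R^d$ is continuous and $\|f(y)-y\|\le r/4$ for all $y$, then the image of $f$ contains $\overline B(x,3r/4)$.

**Proof** For $w\in\overline B(x,3r/4)$, apply Brouwer's theorem to $y\mapsto w+y-f(y)$. ∎

The next lemma collects classical results of Morrey, Calderón and Marcus–Mizel for $q>d$, and of Gehring and Reshetnyak for $q=d$.

**Lemma 2.2** (see [15, 16]) Let $B$ be a ball and let $f\in W^{1,q}(B;\mathbb R^d)$ be continuous. Suppose that $d<q<\infty$, or that $q=d\ge2$ and $f$ is injective.

(i) On each compact subset of $B$, $f$ has a modulus of continuity that depends on $f$ only through an upper bound for $\|Df\|_{L^q(B)}$.

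(ii) $f$ is differentiable almost everywhere, and $|f(E)|\le\int_E|\det Df|$ for measurable $E\subset B$.

(iii) There are $\mu\in(1,q)$ and $c$, depending only on $d$ and $q$, such that
$$\|f(z)-f(y)\|\le c\|z-y\|\Big(\frac1{|B'|}\int_{B'}\|Df\|^\mu\Big)^{1/\mu}$$
whenever $B'=B(y,2\|z-y\|)\subset B$.

We also use Stepanov's theorem: a mapping is differentiable at almost every point $y$ at which $\limsup_{z\to y}\|f(z)-f(y)\|/\|z-y\|<\infty$. For a Sobolev mapping, the classical and weak derivatives agree at almost every point of differentiability.

## 3 Main Results

In Lemma 3.1 and Theorem 3.3, $\mathfrak T$ is a semigroup on $C$ satisfying one of the following conditions:

(a) each $T(t)$ belongs to $W^{1,q}_{\rm loc}(U)$ for some $q>d$, which may depend on $t$;

(b) $d\ge2$, and each $T(t)$ is injective and belongs to $W^{1,d}_{\rm loc}(U)$.

Every locally Lipschitzian semigroup satisfies (a). Part (ii) of the first lemma is a case of a theorem of Dorroh [17].

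**Lemma 3.1** (i) Let $B$ be a ball with $\overline B\subset U$, and let $h>0$. There are $0<a<b<h$ and an exponent $q$ allowed in Lemma 2.2 such that $\sup_{a\le t\le b}\|DT(t)\|_{L^q(B)}<\infty$.

(ii) $T(t)\to I$ uniformly on compact subsets of $U$ as $t\downarrow0$.

**Proof** (i) Put $q_m=d+1/m$ in case (a) and $q_m=d$ in case (b). The sets
$$E_m=\{t\in[0,h]:\|DT(t)\|_{L^{q_m}(B)}\le m\}$$
cover $[0,h]$. If $t_n\in E_m$ and $t_n\to t$, then $T(t_n)\to T(t)$ pointwise, and hence locally uniformly in $B$ by Lemma 2.2(i). Weak lower semicontinuity gives $t\in E_m$. So the $E_m$ are closed, and Baire's theorem applies.

(ii) Otherwise there are $x_n\to x\in U$, $t_n\to0$ and $r>0$ such that $\overline B(x,r)\subset U$ and $\|T(t_n)x_n-x\|\ge r$. By continuity of orbits we may decrease $t_n$ to obtain equality. Along a subsequence, $T(t_n)x_n\to y$ with $\|y-x\|=r$.

Let $[a,b]$ be given by (i) for $B(x,r)$. Equicontinuity yields
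$$T(a)y=\lim_nT(a+t_n)x_n=T(a)x.$$
Since $a$ can be arbitrarily small, $y=x$, a contradiction. ∎

For an interval $J=[a,b]$ with $0\le a<b$, set
$$F_J(y)=\frac1{b-a}\int_a^bT(t)y\,dt.$$

**Lemma 3.2** Suppose that $F_J$ is differentiable at $y\in U$. If $DF_J(y)$ is invertible, then $y\in D(G)$. Whenever $y\in D(G)$,
$$DF_J(y)\,Gy=\frac{T(b)y-T(a)y}{b-a}. \tag{3.1}$$

**Proof** Denote the right side by $v$, and put $w_s=T(s)y-y$, so that $w_s\to0$ as $s\downarrow0$. The semigroup law gives
$$F_J(T(s)y)-F_J(y)=\frac1{b-a}\Big(\int_b^{b+s}-\int_a^{a+s}\Big)T(t)y\,dt=sv+o(s).$$
Hence $DF_J(y)w_s+o(\|w_s\|)=sv+o(s)$. If $DF_J(y)$ is invertible, this gives first $w_s=O(s)$ and then $w_s/s\to DF_J(y)^{-1}v$. If $y\in D(G)$, division by $s$ gives (3.1). ∎

**Theorem 3.3** Let $\mathfrak T$ be a semigroup on $C\subset\mathbb R^d$ satisfying (a) or (b). Then $|U\setminus D(G)|=0$.

**Proof** Fix $x\in U$ and $r>0$ such that $B=B(x,2r)$ has its closure in $U$. It suffices to show that $B(x,3r/4)\setminus D(G)$ is null. The argument has four steps.

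*Step 1. Choice of a time interval.*

By Lemmas 3.1 and 2.1, there are an interval $[a,b]$ and an exponent $q$ such that the norms $\|DT(t)\|_{L^q(B)}$ are bounded on $[a,b]$ and
$$T(t)(B)\supset B(x,3r/4),\qquad a\le t\le b. \tag{3.2}$$
The mapping $(t,y)\mapsto T(t)y$ is continuous on $[a,b]\times B$. Hence the set of pairs $(t,y)$ at which $T(t)$ is differentiable is Borel, and so is the function $P(t,y)=DT(t)(y)$. By Lemma 2.2(ii) and Fubini's theorem, $P$ is defined almost everywhere and lies in $L^q([a,b]\times B)$.

*Step 2. For every interval $J\subset[a,b]$, $F_J$ is differentiable almost everywhere in $B$, with*
$$DF_J(y)=\frac1{|J|}\int_JP(t,y)\,dt. \tag{3.3}$$

By Fubini's theorem, the right side is the weak derivative of $F_J$. Let $\mathcal M$ be the Hardy–Littlewood maximal operator, and put
$$g(t,y)=\big(\mathcal M(1_B\|P(t,\cdot)\|^\mu)(y)\big)^{1/\mu}.$$
Since $q>\mu$, the maximal theorem gives $g\in L^q([a,b]\times B)$. By Lemma 2.2(iii),
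$$\|T(t)z-T(t)y\|\le c\,g(t,y)\|z-y\| \tag{3.4}$$
for $t\in[a,b]$ and $2\|z-y\|<\operatorname{dist}(y,\partial B)$. We integrate (3.4) over $J$ and apply Stepanov's theorem.

*Step 3. For some $t\in[a,b]$, $\det P(t,y)=0$ for almost every $y\in B\setminus D(G)$.*

For almost every $y\in B$, the function $P(\cdot,y)$ is integrable, and Step 2 applies at $y$ to all $J$ with rational endpoints. If such a point $y$ is not in $D(G)$, then all the matrices (3.3) are singular by Lemma 3.2.

Let $J$ shrink to a Lebesgue point $t$ of $P(\cdot,y)$. Since the singular matrices form a closed set, $\det P(t,y)=0$. This holds for almost every $t$, so Fubini's theorem proves the claim.

*Step 4. Conclusion.*

Fix $t$ as in Step 3. Let $Z$ consist of the points $y\in B$ such that $y\notin D(G)$ or $T(t)$ is not differentiable at $y$. By Lemma 2.2(ii),
$$|T(t)(Z)|\le\int_Z|\det P(t,y)|\,dy=0.$$
If $y\in B\setminus Z$, then
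$$\frac{T(s)T(t)y-T(t)y}{s}=\frac{T(t)(T(s)y)-T(t)y}{s}\longrightarrow P(t,y)\,Gy\qquad(s\downarrow0),$$
so $T(t)y\in D(G)$. By (3.2), the set $B(x,3r/4)\setminus D(G)$ lies in the null set $T(t)(Z)$. ∎

A *solution* of
$$u'=Gu \tag{3.5}$$
is a continuous function $u:[0,t_0)\to C$ that is locally absolutely continuous on $(0,t_0)$ and satisfies $u(t)\in D(G)$ and $u'(t)=Gu(t)$ for almost every $t$.

**Theorem 3.4** Let $\mathfrak T$ be a locally Lipschitzian semigroup on $C\subset\mathbb R^d$, for example an asymptotically nonexpansive one. Then:

(1) $D(G)$ has full measure in $U$ and is dense in $C$;

(2) for $x\in D(G)$, the orbit $T(\cdot)x$ is locally Lipschitz on $(0,\infty)$ and solves (3.5);

(3) every solution of (3.5) satisfies $u(t)=T(t)u(0)$;

(4) a locally Lipschitzian semigroup on $C$ with the same generator, including its domain, equals $\mathfrak T$.

**Proof** Assertion (1) follows from Theorem 3.3. Assertion (4) follows from (1)–(3) and continuity. We prove (2) and (3) in three steps.

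*Step 1. If $K\subset C$ and $J\subset(0,\infty)$ are compact, then the mappings $T(t)$, $t\in J$, are uniformly Lipschitz on $K$.*

Fix $t_1>0$. The sets $\{t\in[0,t_1]:\operatorname{Lip}(T(t)|_K)\le m\}$ are closed and cover $[0,t_1]$. One of them therefore contains an interval $[c-\eta,c+\eta]$. The union $K'$ of the sets $T(t)K$ over this interval is compact. For $|t-t_1|\le\eta$ we have
$$T(t)=T(t_1-c)T(t-t_1+c),$$
so $\operatorname{Lip}(T(t)|_K)\le m\operatorname{Lip}(T(t_1-c)|_{K'})$. Compactness of $J$ finishes the step.

*Step 2. Proof of (2).*

Let $J\subset(0,\infty)$ be a compact interval. Let $L$ be the constant of Step 1 for $J$ and a compact neighborhood of $K$ in $C$. For $y\in K\cap D(G)$ and $t<t'$ in $J$, divide $[t,t']$ into $n$ equal parts. For large $n$,
$$\|T(t')y-T(t)y\|\le nL\,\|T((t'-t)/n)y-y\|.$$
Letting $n\to\infty$ gives
$$\|T(t')y-T(t)y\|\le L\|Gy\|(t'-t). \tag{3.6}$$
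The orbit is thus differentiable almost everywhere. By (1.2), it satisfies (3.5) at each point of differentiability.

*Step 3. Proof of (3).*

We adapt the usual error estimate for Lipschitz semigroups (cf. [18]). Fix $0<b<t_0$ and $t>b$, and put $\psi(s)=T(t-s)u(s)$ for $0\le s\le b$. Take $L$ as in Step 2 for $K=u([0,b])$ and $J=[t-b,t]$. Then $\psi$ is continuous.

If $u'(s)=Gu(s)$, then as $\eta\downarrow0$,
$$\|\psi(s+\eta)-\psi(s)\|\le L\|u(s+\eta)-T(\eta)u(s)\|=o(\eta).$$
For the same $s$ and all $0<\eta<b-s$, (3.6) gives
$$\frac{\|\psi(s+\eta)-\psi(s)\|}{\eta}\le L\frac{\|u(s+\eta)-u(s)\|}{\eta}+L\|u'(s)\|.$$
The right side converges in $L^1_{\rm loc}(0,b)$. By generalized dominated convergence, the difference quotients of $\psi$ tend to zero in $L^1_{\rm loc}(0,b)$. Hence $\psi$ is constant, so $T(t-b)u(b)=T(t)u(0)$. Let $t\downarrow b$. ∎

We turn to estimates. From now on $\mathfrak T$ is locally Lipschitzian and $M>1$. Call a triple $(x,r,h)$ *admissible* if $\overline B(x,r)\subset C$ and

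(i) $T(t)$ is $M$-Lipschitz on $\overline B(x,r)$ for $0\le t\le h$;

(ii) $\omega(h,y)\le r/4$ for all $y\in\overline B(x,r)$.

If $k(t)\le M$ for small $t$, then by Lemma 3.1 every $x\in U$ is the center of an admissible triple. For an admissible triple, $y,z\in B(x,r)$ and $0<t\le h$, we have
$$|\omega(t,y)-\omega(t,z)|\le(M+1)\|y-z\|,\qquad \omega(t,y)\le Mt\,\sigma(y). \tag{3.7}$$
The first inequality is immediate. For the second, use $\|T(ns)y-y\|\le nM\|T(s)y-y\|$ with $n=\lfloor t'/s\rfloor$ and $t'\le t$, and let $s\to0$ along a sequence realizing $\sigma(y)$.

By rescaling space and time, we may assume $(x,r,h)=(0,1,1)$ in the proofs below.

**Lemma 3.5** For $0<\varepsilon\le1/4$ there are $\Lambda,c>0$, depending only on $d,M,\varepsilon$, with the following property. If $(x,r,h)$ is admissible and $z\in\overline B(x,r/2)$, then
$$|\{y\in B(z,\varepsilon r):\sigma(y)\le\Lambda r/h\}|\ge c\,r^d.$$

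**Proof** Put $B=B(0,1)$, $V=B(z,\varepsilon/2)$, and $F_s=F_{[0,s]}$ for $0<s\le1$. Each $F_s$ is $M$-Lipschitz on $\overline B$, and $V\subset F_s(\overline B)$ by Lemma 2.1. Theorem 3.3 and (3.1) give
$$|\det DF_s(y)|\,\sigma(y)\le\frac{M^{d-1}}{4s}\qquad\text{for almost every }y\in B.$$

Let $a=\varepsilon/(2M)$, and choose $b>a$ with $M^{d-1}|B|/(4b)\le|V|/3$. For every $s$, the set $\{y\in B:\sigma(y)>b/s\}$ then has an $F_s$-image of measure at most $|V|/3$.

Choose an integer $n\ge3M^d|B|/|V|$, and put $s_j=(a/b)^j$ for $0\le j<n$. The $n$ sets
$$\{y\in B:a/s_j<\sigma(y)\le b/s_j\}$$
are disjoint. For some $s=s_j$ the corresponding set has measure at most $|B|/n$. Its $F_s$-image also has measure at most $|V|/3$.

Consequently, the set
$$S=\{y\in B:\sigma(y)\le a/s,\ F_s(y)\in V\}$$
satisfies $|F_s(S)|\ge|V|/3$, and so $|S|\ge|V|/(3M^d)$. For $y\in S$, (3.7) gives $\|F_s(y)-y\|\le Ma=\varepsilon/2$. Thus $S\subset B(z,\varepsilon)$, and we may take $\Lambda=a/s_{n-1}$. ∎

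**Lemma 3.6** Let $(x,r,h)$ be admissible.

(i) There is $\tau=\tau(d,M)\in(0,1/8]$ such that $(y,4^{-j}r,\tau^jh)$ is admissible for all $y\in\overline B(x,r/4)$ and $j\ge1$.

(ii) If $M=1+\delta\le2$, there are $Q,c_d\ge1$, depending only on $d$, such that
$$\omega(\delta h,y)\le Q\delta r\quad\text{for }y\in\overline B(x,r/4), \tag{3.8}$$
$$|\{y\in B(x,r/4):\sigma(y)>2Qr/h\}|\le c_d\,\delta\,r^d. \tag{3.9}$$

**Proof** (i) Apply Lemma 3.5 with $\varepsilon=1/(32(M+1))$. By (3.7),
$$\omega(t,z)\le1/32+M\Lambda t\qquad\text{for }z\in\overline B(0,1/2).$$
With $\tau=\min\{1/8,1/(32M\Lambda)\}$ this proves the case $j=1$. Iterate, keeping the center $y$.

(ii) Let $y\in\overline B(0,1/4)$ and $t\le\delta$. Suppose that $w=T(t)y-y\ne0$, and put $e=w/\|w\|$. Lemma 3.5, with $2$ in place of $M$, gives a point $z$ within $1/16$ of $y-e/4$ such that $\sigma(z)\le\Lambda_d$, where $\Lambda_d$ depends only on $d$.

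The vector $v=y-z$ satisfies $\|v\|\le5/16$ and $\langle v,e\rangle\ge\|v\|/2$. Therefore
$$\|v\|+\tfrac12\|w\|\le\|v+w\|=\|T(t)y-z\|\le(1+\delta)\|v\|+2\Lambda_d\delta.$$
This gives (3.8) with $Q=1+4\Lambda_d$.

Now $F=F_{[0,\delta]}$ is within $Q\delta$ of the identity on $B'=B(0,1/4)$. The divergence theorem gives $\int_{B'}(d-\operatorname{tr}DF)=O_d(\delta)$. In the Hilbert–Schmidt norm,
$$\|DF-I\|_{HS}^2\le d(M^2-1)+2(d-\operatorname{tr}DF).$$
By Chebyshev's inequality, $\|DF-I\|\le1/2$ outside a subset of $B'$ of measure $O_d(\delta)$. At almost every remaining point, (3.1) and (3.8) give $\sigma\le2Q$. ∎

**Theorem 3.7** For $d\ge1$ and $M>1$ there are $\alpha\in(0,1)$, $p>0$ and $N$, depending only on $d$ and $M$, with the following property. For every locally Lipschitzian semigroup on $C\subset\mathbb R^d$ and every admissible triple $(x,r,h)$,
$$\|T(t)y-y\|\le Nr(t/h)^\alpha\qquad(y\in B(x,r/8),\ 0\le t\le h), \tag{3.10}$$
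$$|\{y\in B(x,r/8):\|Gy\|>\lambda r/h\}|\le N\lambda^{-p}r^d\qquad(\lambda>0). \tag{3.11}$$
For fixed $d$, the exponents can be chosen so that $\alpha\to1$ and $p\to\infty$ as $M\downarrow1$.

**Proof** There are four steps. Steps 2 and 3 use a stopping argument in the spirit of John and Nirenberg [19].

*Step 1. Proof of (3.10).*

Lemma 3.6(i) gives $\omega(\tau^j,y)\le4^{-j-1}$ for $j\ge0$. Hence $\omega(t,y)\le t^\alpha$, where $\tau^\alpha=1/4$.

*Step 2. Near each point with $\sigma>\lambda$ there are many points with $\sigma$ comparable to $\lambda$.*

Define $\gamma>0$ by $(4\tau)^{-\gamma}=4$. Suppose that $\lambda^{-\gamma}\le4^{-3}$, $y\in B(0,1/4)$ and $\sigma(y)>\lambda$.

If the triples $(y,4^{-j},4^{-j}/\lambda)$ were admissible for all $j\ge1$, we would have $\sigma(y)\le\lambda/4$. Let $j$ be the first index for which admissibility fails, and put $\rho=\rho_y=4^{-j}$. By Lemma 3.6(i), $4^{-j}/\lambda>\tau^j$. Hence $\rho<\lambda^{-\gamma}$ and $j\ge4$.

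Only condition (ii) of admissibility can fail, so some $z\in\overline B(y,\rho)$ has $\omega(\rho/\lambda,z)>\rho/4$. By (3.7), $\sigma>\lambda/(8M)$ throughout $B(z,\rho/(8(M+1)))$.

Apply Lemma 3.5 at $z$ to the admissible triple $(y,4\rho,4\rho/\lambda)$, with $\varepsilon=1/(32(M+1))$. For $K=\max\{8M,\Lambda\}$ we obtain
$$|\{w\in B(y,2\rho):\lambda/K<\sigma(w)\le K\lambda\}|\ge c\rho^d. \tag{3.12}$$

*Step 3. Proof of (3.11).*

Put $m(\lambda,R)=|\{y\in B(0,R):\sigma(y)>\lambda\}|$. Let $R\le1/4$ and $R'=R+2\lambda^{-\gamma}$. By Vitali's lemma, there are disjoint balls $B(y_i,2\rho_i)$ from Step 2 such that the balls $B(y_i,10\rho_i)$ cover the set defining $m(\lambda,R)$. By (3.12),
$$m(K\lambda,R)\le m(\lambda,R)\le c_1\big(m(\lambda/K,R')-m(K\lambda,R')\big),$$
where $c_1=c_1(d,M)$. Since $m(K\lambda,R')\ge m(K\lambda,R)$, it follows that
$$m(K\lambda,R)\le\theta\,m(\lambda/K,R'),\qquad\theta=\frac{c_1}{1+c_1}<1. \tag{3.13}$$

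Take $\lambda_n=\lambda_0K^{2n}$, with $\lambda_0$ so large that $\sum_{n\ge0}\lambda_n^{-\gamma}\le4^{-3}$. Iterating (3.13) gives
$$m(K\lambda_n,1/8)\le\theta^{n+1}|B(0,1/4)|.$$
This proves (3.11) with $p=\log(1/\theta)/(2\log K)$.

*Step 4. The limit $M=1+\delta\downarrow1$.*

Suppose that $4Q\delta\le1/8$. Iterating (3.8) shows that $(y,(4Q\delta)^j,\delta^j)$ is admissible for $y\in B(0,1/8)$ and $j\ge1$. So (3.10) holds with
$$\alpha=1-\frac{\log(4Q)}{\log(1/\delta)}.$$

Next, run Step 2 with the constants belonging to $M=2$, and enlarge $K$ so that $K\ge2Q$. Since $j\ge4$, the triples $(y_i,64\rho_i,64\rho_i/\lambda)$ are admissible. They inherit the Lipschitz constant $1+\delta$ from $B(0,1)$. Applying (3.9) to them and then using (3.12), we find
$$m(K\lambda,R)\le c_d\,\delta\sum_i(64\rho_i)^d\le c_2\,\delta\,m(\lambda/K,R'),$$
where $c_2$ and $K$ depend only on $d$. Thus (3.13) holds with $\theta=c_2\delta$, and $p\to\infty$. ∎

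We do not claim that these values of $\alpha$ and $p$ are optimal. We also leave open Theorem 3.3 for noninjective mappings with $q=d$. The following examples mark other limits of the results.

**Example 3.8** *For $d\ge2$ there is a flow of homeomorphisms of $\mathbb R^d$, each belonging to $W^{1,q}_{\rm loc}$ for all $q<d$, such that $|\mathbb R^d\setminus D(G)|>0$.*

We use Ponomarev's construction (see [15]). Start from $[-1,1]^d$, with $r_0=1$. Split each cube of generation $k-1$ into $2^d$ equal cells, and keep in each cell the concentric cube of half-side $r_k$. Let $E$ be the Cantor set obtained with $r_k=\eta^k$, where $0<\eta<4^{-d}$. Let $E'$ be the one obtained with $r_k'=2^{-k-1}(1+2^{-k})$. Then $|E'|=1$.

Let $\Phi$ be the homeomorphism that equals the identity outside $[-1,1]^d$ and maps each region between a cell and its cube onto the corresponding region for $E'$. On these regions it is radial for the maximum norm and affine in the radius. Then $\Phi(E)=E'$, and $\Phi$ is locally bi-Lipschitz off $E$.

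The cells of generation $k$ for $E$ have total volume $O((2\eta)^{kd})$. On the corresponding regions,
$$\|D\Phi\|=O((2\eta)^{-k}),\qquad\|(D\Phi)^{-1}\|=O((4\eta)^k).$$
These bounds also hold for the homotheties between corresponding cubes of generation $k$. Passing to the limit from the finite stages shows that $\Phi^{-1}$ is Lipschitz and that $\Phi\in W^{1,q}_{\rm loc}$ for all $q<d$.

The set $E-E$ is covered by $4^{kd}$ cubes of side $4\eta^k$, so it has length zero. Hence there is a unit vector $e$ such that $(E+te)\cap E=\emptyset$ for all $t\ne0$. Define
$$T(t)x=\Phi(\Phi^{-1}(x)+te).$$
Let $t\ne0$ and $z=\Phi^{-1}(x)$. If $z+te\notin E$, then $T(t)$ is Lipschitz near $x$. Otherwise $z\notin E$, and $\Phi^{-1}$ is bi-Lipschitz near $x$. In both cases $T(t)$ is of class $W^{1,q}$ near $x$.

Finally, let $z\in E$ and $t_k=2\sqrt d\,\eta^{k-1}$. The point $z+t_ke$ lies outside the cell of generation $k$ containing $z$. Therefore
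$$\|T(t_k)\Phi(z)-\Phi(z)\|\ge r'_{k-1}/2-r'_k=2^{-2k-1}.$$
Since $2^{-2k-1}/t_k\to\infty$, no point of $E'$ belongs to $D(G)$.

The remaining examples use a construction of Romney and Vellis [20]. Let $d\ge2$, let $\ell\subset\mathbb R^d$ be a line through $0$, and put $\Delta(z)=\operatorname{dist}(z,\ell)$. For rational $\beta\in(1/d,1/(d-1))$, they construct a quasisymmetric homeomorphism $f$ of $\mathbb R^d$ with the following property: on each ball $B(z,\Delta(z)/2)$, it multiplies distances by a factor uniformly comparable to $\Delta(z)^{\beta-1}$. It follows that
$$\|f(z)-f(w)\|\asymp\|z-w\|\big(\|z-w\|+\Delta(z)\big)^{\beta-1}. \tag{3.14}$$
Indeed, if $s=\|z-w\|\ge\Delta(z)/2$, move from $z$ a distance $s$ directly away from $\ell$. By quasisymmetry, the pair $z,w$ can be compared with a pair at distance $s/4$ located there. We normalize $f(0)=0$.

**Example 3.9** *For asymptotically nonexpansive semigroups with $d\ge2$, the exceptional set can be nonempty, and no $p>0$ works for all $M$.*

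Put $T(t)=f\circ(e^{-t}I)\circ f^{-1}$. By (3.14), $k(t)\le Me^{-\beta t}$ for some $M$. For $0\ne z\in\ell$ and small $t$, we have $\|T(t)f(z)-f(z)\|\asymp(t\|z\|)^\beta$, so $f(z)\notin D(G)$.

Almost everywhere,
$$\|Gf(z)\|\asymp\|z\|\Delta(z)^{\beta-1},\qquad|\det Df(z)|\asymp\Delta(z)^{d(\beta-1)}.$$
Hence $\|G\|^p$ is not locally integrable when $(1-\beta)(p+d)\ge d-1$. For any given $p>0$, this happens when $\beta$ is close enough to $1/d$.

**Example 3.10** *There is a semigroup on $\ell_2$ with $\sup_tk(t)<\infty$ and $D(G)=\emptyset$.*

Take $d=3$ and $\ell=\mathbb R\times\{0\}\subset\mathbb R\times\mathbb C$. Put
$$S_n(t)(u,v)=(u+2^{-n}t,\ e^{i\nu_nt}v),\qquad T_n(t)=fS_n(t)f^{-1},$$
where $\nu_n>0$ is defined by $2^{-n\beta}\nu_n^{1-\beta}=n$. By (3.14), all $T_n(t)$ have a common Lipschitz constant, and $\|T_n(t)0\|=O((2^{-n}t)^\beta)$. So $T(t)(x_n)=(T_n(t)x_n)$ defines a Lipschitzian semigroup on $\ell_2(\mathbb R^3)$ with bounded $k$. Its orbits are continuous by dominated convergence.

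For $T_n$, the value of $\sigma$ at $f(u,v)$ is infinite if $v=0$. Otherwise it is at least
$$c|v|^{\beta-1}\max\{2^{-n},\nu_n|v|\}\ge c\,2^{-n\beta}\nu_n^{1-\beta}=cn.$$
Thus $\sigma\equiv\infty$ for the product semigroup.

## 4 Applications

### 4.1 Applications to split variational inclusion problems

In $\mathbb R^d$ the reduction described in Remark 1.1 survives for asymptotically nonexpansive semigroups in the sense of (1.1), although $-G$ need not be monotone. Moreover, integral means of the kind used in [1] can be replaced by finite sums with a controlled error.

**Theorem 4.1** Let $\mathfrak T$ be an asymptotically nonexpansive semigroup on $\mathbb R^d$.

(1) $\mathfrak T$ is determined by its almost everywhere defined generator $G$, and problem (1.3) is equivalent to
$$x\in D(G),\qquad Gx=0,\qquad0\in B_1(x),\qquad0\in B_2(Ax).$$

(2) Suppose that $k(t)\le M$ for all $t$, and let $\alpha=\alpha(d,M)$. For each bounded set $K$ there are $L,h>0$ such that
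$$\Big\|\frac1s\int_0^sT(t)x\,dt-\frac1n\sum_{j=0}^{n-1}T(js/n)x\Big\|\le L(s/n)^\alpha$$
whenever $x\in K$ and $0<s/n\le h$. For $x\in K\cap D(G)$, the left side is also at most $M^2\|Gx\|s/n$.

**Proof** A common fixed point satisfies $Gx=0$. Conversely, if $Gx=0$, then the constant function $x$ solves (3.5). So (1) follows from Theorem 3.4.

For (2), choose an admissible triple $(0,r,h)$ with $K\subset B(0,r/8)$. The quadrature error is at most $M\omega(s/n,x)$. Now use (3.10) and (3.7). ∎

### 4.2 Applications to Lipschitz actions of Lie groups

The next result is a Lipschitz counterpart of the Bochner–Montgomery theorem.

**Theorem 4.2** Let a Lie group $\mathcal G$ act continuously on an open set $U\subset\mathbb R^d$ by locally Lipschitz mappings. Then the orbit map $g\mapsto gx$ is locally Hölder continuous for every $x\in U$, and locally Lipschitz for almost every $x\in U$.

**Proof** Let $K\subset U$ be compact. By Baire's theorem, $\operatorname{Lip}(g|_K)$ is bounded on some nonempty, relatively compact open set $W\subset\mathcal G$. Since $\overline WK$ is compact, it is also bounded on every translate $g_0W$. Hence it is bounded on compact subsets of $\mathcal G$.

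Let $X_1,\dots,X_n$ be a basis of the Lie algebra. Use the coordinates $g=\exp(t_1X_1)\cdots\exp(t_nX_n)$ near the identity. For fixed $x$ and for $g'$ in a compact set, telescoping gives
$$\|g'gx-g'x\|\le L\sum_{i=1}^n\|\exp(t_iX_i)x-x\|.$$
Apply Theorems 3.7 and 3.3 to the $2n$ semigroups $\exp(\pm tX_i)$. ∎

### 4.3 Applications to quasiconformal flows

**Theorem 4.3** Let $\{T(t):t\in\mathbb R\}$ be a continuous flow of quasiconformal homeomorphisms of a domain $U\subset\mathbb R^d$, $d\ge2$. Then almost every orbit is locally absolutely continuous and solves (3.5).

**Proof** The outer dilatation $K(t)$ of $T(t)$ is lower semicontinuous and submultiplicative [21]. By Baire's theorem and the group law, it is locally bounded on $\mathbb R$. For a ball $B$ with $\overline B\subset U$, we have
$$\int_B\|DT(t)\|^d\le K(t)\,|T(t)B|.$$
Hence (3.4) holds with $q=d$ on every compact time interval $[a,b]$.

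By Theorem 3.3, almost every $y\in B$ satisfies both $y\in D(G)$ and $g(\cdot,y)\in L^d[a,b]$. For such $y$ and small $s>0$,
$$\|T(t+s)y-T(t)y\|\le c\,g(t,y)\,(\|Gy\|+1)\,s,\qquad a\le t\le b.$$
The difference quotients of the orbit are therefore bounded in $L^d[a,b]$, so the orbit is absolutely continuous on $[a,b]$. It satisfies (3.5) wherever it is differentiable. A countable family of balls and intervals completes the proof. ∎

## References

[1] Chang, S.S., Zhao, L.C., Ma, Z.L., Wang, G.: Split variational inclusion problem and fixed point problem for asymptotically nonexpansive semigroup with application to optimization problem. Manuscript.

[2] Moudafi, A.: Split monotone variational inclusions. J. Optim. Theory Appl. 150, 275–283 (2011).

[3] Kōmura, Y.: Differentiability of nonlinear semigroups. J. Math. Soc. Japan 21, 375–402 (1969).

[4] Crandall, M.G., Liggett, T.M.: A theorem and a counterexample in the theory of semigroups of nonlinear transformations. Trans. Amer. Math. Soc. 160, 263–278 (1971).

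[5] Baillon, J.B.: Générateurs et semi-groupes dans les espaces de Banach uniformément lisses. J. Funct. Anal. 29, 199–213 (1978).

[6] Reich, S.: A nonlinear Hille–Yosida theorem in Banach spaces. J. Math. Anal. Appl. 84, 1–5 (1981).

[7] Kobayashi, Y., Tanaka, N.: Semigroups of Lipschitz operators. Adv. Differential Equations 6, 613–640 (2001).

[8] Bochner, S., Montgomery, D.: Groups of differentiable and real or complex analytic transformations. Ann. of Math. 46, 685–694 (1945).

[9] Chernoff, P., Marsden, J.: On continuity and smoothness of group actions. Bull. Amer. Math. Soc. 76, 1044–1049 (1970).

[10] Elin, M.: Differentiability of semigroups of Lipschitz or smooth mappings. arXiv:2001.09516 (2020).

[11] Tukia, P.: A quasiconformal group not isomorphic to a Möbius group. Ann. Acad. Sci. Fenn. Ser. A I Math. 6, 149–160 (1981).

[12] Mayer, V.: Trajectoires de groupes à 1-paramètre de quasi-isométries. Rev. Mat. Iberoamericana 11, 143–164 (1995).

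[13] Dress, A.: Newman's theorems on transformation groups. Topology 8, 203–207 (1969).

[14] Repovš, D., Ščepin, E.: A proof of the Hilbert–Smith conjecture for actions by Lipschitz maps. Math. Ann. 308, 361–364 (1997).

[15] Hencl, S., Koskela, P.: Lectures on Mappings of Finite Distortion. Lecture Notes in Math. 2096, Springer (2014).

[16] Evans, L.C., Gariepy, R.F.: Measure Theory and Fine Properties of Functions. CRC Press (1992).

[17] Dorroh, J.R.: Semigroups of maps in a locally compact space. Canad. J. Math. 19, 688–696 (1967).

[18] Bressan, A.: Hyperbolic Systems of Conservation Laws. Oxford University Press (2000).

[19] John, F., Nirenberg, L.: On functions of bounded mean oscillation. Comm. Pure Appl. Math. 14, 415–426 (1961).

[20] Romney, M., Vellis, V.: Bi-Lipschitz embedding of the generalized Grushin plane in Euclidean spaces. Math. Res. Lett. 24, 1177–1203 (2017).

[21] Väisälä, J.: Lectures on n-Dimensional Quasiconformal Mappings. Lecture Notes in Math. 229, Springer (1971).
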